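# Near-optimal inapproximability of score-based learning of Gaussian directed acyclic graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well the least-squares score over directed acyclic graphs (DAGs) on $p$ nodes can be minimized in polynomial time. For every $\varepsilon>0$, approximating its minimum within a factor $p^{1-\varepsilon}$ is NP-hard, while a greedy ordering achieves the factor $p$. If the condition number is at most a large constant $\kappa$, the factor $\kappa/(\log\kappa)^{C}$ is NP-hard, the same ordering achieves $5\kappa/\log^2\kappa$, and the empty graph achieves $\kappa$. The lower bounds hold when the covariance is known and every Markov blanket has at most 14 elements, and they extend to the $\ell_0$, $\ell_1$ and MCP regularizers. On the same well-conditioned models, the global minimizer of the score comes within a factor $1+\varepsilon$ from $O(\log p)$ samples. The main tool is a monotone circuit that performs list recovery. It also shows that target set selection on directed graphs with $v$ vertices is NP-hard to approximate within $v^{1-\varepsilon}$.

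## 1 Introduction

Least squares under an acyclicity constraint is one of the most widely used ways to learn a DAG. It underlies exact search procedures as well as continuous methods such as NOTEARS [27]. Given data $\mathbf X\in\mathbb R^{n\times p}$, the estimator is

$$\widehat B\in\arg\min_{B\in\mathbb D}Q(B),\qquad Q(B)=\frac1{2n}\|\mathbf X-\mathbf XB\|_F^2+\rho_\lambda(B),\tag{1}$$

where $\mathbb D$ is the set of weighted adjacency matrices of DAGs and $\rho_\lambda$ is a regularizer.

Aragam, Amini and Zhou [2] identified the population target of (1), which they named the *minimum-trace DAG*, and proved finite-sample guarantees for a global minimizer. They noted that heuristics often come close to the global minimum, and asked whether a polynomial-time estimator can match its guarantees. Hardness of exact minimization would not settle this, since an algorithm that always came within one percent of the optimum would serve most purposes. The relevant question is how close an efficient algorithm can get.

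We answer this question up to lower-order factors. In the worst case, no efficient algorithm does much better than returning a graph with no edges.

**Contributions**

1. For sparse models with bounded condition number $\kappa$, the best polynomial-time approximation factor lies between $\kappa/(\log\kappa)^C$ and $5\kappa/\log^2\kappa$, unless P = NP (Theorem 3.1).
2. On these models, the risk that (1) attains from $O(\log p)$ samples is far out of reach of every polynomial-time estimator, even with polynomially many samples, unless NP = RP (Corollary 3.1).
3. For general covariances, the best factor is $p^{1-o(1)}$ (Theorem 4.1). The lower bounds also apply to the regularized program (Corollary 4.1).
4. We prove a near-optimal hardness result for activating a network of AND and OR gates from few seeds (Theorem 5.1).

**Previous work** Hardness of score-based learning is usually attributed to Chickering [8] and Chickering, Heckerman and Meek [9], who treat exact optimization for discrete networks. Dasgupta [10] proves constant-factor hardness for discrete polytrees, and Ziegler [28] gives approximation algorithms for maximizing a score under an in-degree bound. Hardness results for sparse Cholesky orderings [29] concern the zero pattern of the factor, whereas (1) concerns its pivots. We know of no earlier superconstant inapproximability bound for the Gaussian least-squares score.

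Efficient algorithms exist under equal error variances and related conditions [7, 19]; see [11, 18] for sample complexity. Chang and Kim [4] show that the true DAG has minimum trace when its error variances are weakly increasing, and study local search in that case. Recent statistical results for other scores again concern global minimizers [14].

Our reduction passes through target set selection. The strongest lower bounds we know for that problem are $2^{\log^{1-\varepsilon}v}$ under a quasi-polynomial hardness assumption [6], and $v^{1/2-\varepsilon}$ under a planted dense subgraph conjecture [5]. Related results for minimum monotone satisfying assignments appear in [1, 16].

We borrow three ideas:

- Encoding a witness by its neighbourhood in an expanding graph is due to Umans [26], whose circuits may contain negations.
- Marx [23] used hash families inside monotone circuits to prove parameterized inapproximability.
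- Representing labels by nearly independent subsets comes from reductions to set cover [17, 22].

## 2 Background

Let $X\sim\mathcal N_p(0,\Sigma)$ with $\Sigma\succ0$. The *risk* of $B\in\mathbb D$ is

$$R(B)=\mathbb E\|X-B^TX\|_2^2=\operatorname{tr}\big[(I-B)^T\Sigma(I-B)\big].$$

**Notation** The condition number of $\Sigma$ is $\kappa(\Sigma)$. The Markov blanket size $s(\Sigma)$ is the largest number of off-diagonal nonzeros in a row of $\Gamma=\Sigma^{-1}$. Logarithms are natural, and $C,C_0,C_1,\dots$ are absolute constants. Matrices given to algorithms have rational entries.

### 2.1 Minimum-trace DAGs

For an ordering $\pi$, let $\omega_j^2(\pi)$ be the variance of $X_j$ given its predecessors. Among DAGs compatible with $\pi$, the risk is minimized by regressing each variable on its predecessors. Hence

$$\operatorname{mt}(\Sigma):=\min_{B\in\mathbb D}R(B)=\min_\pi\sum_{j=1}^p\omega_j^2(\pi).$$

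The minimizers are the minimum-trace DAGs of [2]. An algorithm *achieves the factor $g$* if it returns a DAG with $R(B)\le g\operatorname{mt}(\Sigma)$.

### 2.2 Two baselines

Every conditional variance lies between the extreme eigenvalues of $\Sigma$. The empty graph therefore achieves the factor $\kappa(\Sigma)$.

The *top-down algorithm* of Chen, Drton and Wang [7] repeatedly appends the variable with the smallest variance given those already chosen. It was designed for equal error variances. We apply it to arbitrary $\Sigma$, and then regress each variable on its predecessors.

### 2.3 The gap problem

For $g\ge1$, let $\mathrm{Gap}(g)$ be the problem of distinguishing the following cases, given $\Sigma$.

- **Yes:** some DAG with at most three parents per node and edge weights in $\{-1,1,2\}$ has $R(B)\le9p$.
- **No:** every DAG has $R(B)>18gp$.

An algorithm that achieves the factor $g$ solves $\mathrm{Gap}(g)$. Hardness of the gap problem says more: even when a good sparse DAG exists, one cannot find a comparable DAG of any density.

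## 3 The well-conditioned case: A threshold near $\kappa$

We begin with sparse models that have bounded eigenvalues, as in [2].

### 3.1 Assumptions

**Condition 3.1** (Sparsity). *$\Sigma$ is the covariance of a linear Gaussian structural equation model with at most three parents per node, and $s(\Sigma)\le14$.*

This condition restricts the instances in our lower bounds. The upper bounds do not need it.

### 3.2 First main result: Bounded condition number

**Theorem 3.1.**

*(a) If $\kappa>1$ and $\kappa(\Sigma)\le\kappa$, the top-down algorithm achieves the factor $5\kappa/\log^2\kappa$.*

*(b) There are absolute constants $C,\kappa_0$ such that for every fixed $\kappa\ge\kappa_0$, the problem $\mathrm{Gap}\big(\kappa/(\log\kappa)^C\big)$ is NP-hard on matrices that satisfy Condition 3.1 and $\kappa(\Sigma)\le\kappa$.*

Thus polynomial-time computation improves on the empty graph by a polylogarithmic factor in $\kappa$, and by no more. The global minimizer behaves very differently. Let $\mathcal C(s,\kappa)$ be the class of covariances with eigenvalues in $[1,\kappa]$ and $s(\Sigma)\le s$.

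**Corollary 3.1.**

*(a) Fix $s,\kappa,\varepsilon>0$ and let $\rho_\lambda(B)=\lambda^2\|B\|_0$. There are $\lambda,c>0$, depending only on $s,\kappa,\varepsilon$, with the following property. If $\Sigma\in\mathcal C(s,\kappa)$ and $\mathbf X$ consists of $n\ge c\log p$ independent samples, then with probability at least $1-1/p$, every minimizer of (1) satisfies $R(\widehat B)\le(1+\varepsilon)\operatorname{mt}(\Sigma)$.*

*(b) Fix $\kappa\ge\kappa_0$. Unless NP = RP, no randomized estimator with running time and sample size polynomial in $p$ achieves the factor $\kappa/(\log\kappa)^C$ with probability $2/3$ for every $\Sigma\in\mathcal C(14,\kappa)$.*

## 4 The general case: A threshold near $p$

We now allow the condition number to grow with the dimension.

### 4.1 Second main result: Arbitrary covariances

**Theorem 4.1.**

*(a) For every $\Sigma\succ0$, the top-down algorithm achieves the factor $p$.*

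*(b) For all fixed $0<\varepsilon<\alpha\le1$, the problem $\mathrm{Gap}(p^{\alpha-\varepsilon})$ is NP-hard on matrices that satisfy Condition 3.1 and $\kappa(\Sigma)\le p^\alpha$. In particular, $\operatorname{mt}(\Sigma)$ is NP-hard to approximate within $p^{1-\varepsilon}$.*

The exponent $\alpha$ is optimal, since the empty graph achieves $p^\alpha$. The reductions in both theorems are deterministic and run in polynomial time.

### 4.2 Regularized scores

**Corollary 4.1.** *Let $\rho_\lambda$ be the $\ell_0$ penalty, the $\ell_1$ penalty or the minimax concave penalty (MCP), with any $\lambda\in[0,1]$. Given $\mathbf X$, it is NP-hard to approximate the optimal value of (1) within $p^{1-\varepsilon}$. For fixed $\kappa\ge\kappa_0$, the factor $\kappa/(\log\kappa)^C$ is NP-hard even if $\kappa(\mathbf X^T\mathbf X)\le\kappa$.*

**Superstructures and standardization** Neither of these common remedies removes the hardness. The DAG in the Yes case always lies in a bounded-degree graph that the reduction can output. Moreover, all marginal variances in our instances agree within a factor of four, so standardizing changes approximation ratios and condition numbers by at most that factor. Both facts can be read off from Appendix C.1.

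## 5 Proof outline

A *network* is a loopless directed graph in which every vertex has in-degree one or two, has out-degree at most two, and is marked AND or OR. Start with a set of active vertices, called *seeds*. An AND vertex becomes active once all its in-neighbours are active, and an OR vertex once one of them is. A *key* is a seed set that eventually activates every vertex. Write $\operatorname{key}(\mathcal G)$ for the smallest size of a key of $\mathcal G$. Computing it is a special case of directed target set selection.

**Theorem 5.1.** *For networks $\mathcal G$ with $v$ vertices, it is NP-hard to distinguish*

*(a) $\operatorname{key}(\mathcal G)\le v^\varepsilon$ from $\operatorname{key}(\mathcal G)\ge v^{1-\varepsilon}$, for every fixed $\varepsilon\in(0,1/2)$;*

*(b) $\operatorname{key}(\mathcal G)\le2^{-t}v$ from $\operatorname{key}(\mathcal G)\ge t^{-C}v$, for every sufficiently large fixed integer $t$.*

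To transfer this to Gaussians, we must work around the identity $\prod_j\omega_j^2(\pi)=\det\Sigma$. An ordering cannot avoid uncertainty and can only spread it out. We give each vertex a signal of large variance $L$. Once the signals that activate a vertex are known, a ladder of $O(\log L)$ variables reveals its signal one bit at a time, at constant cost per step. Any other way of reaching the signal costs $L$. The minimum trace is therefore about $L\cdot\operatorname{key}(\mathcal G)+O(p)$.

For Theorem 5.1(a), we encode a satisfying assignment by the expander neighbourhoods of its prefixes. Any set that is not very large contains the encodings of only polynomially many prefixes, so the candidates can be enumerated one bit at a time. The difficulty is to do this without negation. We store a list through the joint values of pairs of linear maps. Some fingerprint is injective on the list, and an AND over all fingerprints exploits it without having to know which one it is.

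This circuit alone is not enough, because its output gate could be chosen as a seed. A product construction removes such bottlenecks and amplifies the gap. Part (b) applies the same product to a circuit built from label cover.

## 6 Discussion

The approximability of the least-squares score is governed by $\min\{p,\kappa\}$, and a simple greedy rule is nearly optimal among efficient algorithms.

**Equal variances** If some ordering has all conditional variances at most 8, the top-down algorithm finds one (Appendix D.1). In the Yes instances of Theorem 4.1, all but $p^\varepsilon$ residual variances lie in $[1,8]$. A small number of nodes with unusually large noise is thus enough to make the problem intractable.

**Limitations** These are worst-case results about risk. We do not claim that our instances satisfy the uniqueness and gap conditions of [2], so efficient support recovery under those conditions is not ruled out. The results do show that the empirical success of heuristics for (1) cannot be explained by sparsity and bounded eigenvalues alone. The exact power of $\log\kappa$ in Theorem 3.1 remains open.

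---

# Supplementary Material

Appendix A collects definitions and cited results. Appendix B derives the lower bounds from four propositions, which are proved in Appendix C. Appendix D proves the upper bounds and the corollaries.

## A Preliminaries

### A.1 Rules and circuits

We describe a network by *rules* $U\to c$, with *premises* $U$ and *head* $c$. An AND vertex $c$ has one rule, whose premises are its in-neighbours. An OR vertex $c$ has a rule $\{u\}\to c$ for each in-neighbour $u$. Each vertex is the head of at most two rules and a premise of at most two. Let $\operatorname{cl}(W)$ be the set eventually activated by the seeds $W$.

A *circuit* is acyclic and consists of inputs, AND gates and OR gates. Its outputs are distinct gates with no outgoing wires. It is *normal* if it has no constants and all fan-ins and fan-outs are at most two.

A circuit without constants can be made normal by inserting binary trees, using one-input gates for copying. The new number of vertices is linear in the old number of vertices and wires. The largest number of outputs reachable from one vertex does not increase.

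**Definition A.1.** An *$(N,\sigma)$-amplifier* is a normal circuit with $N\ge2$ inputs, $N$ outputs and at most $\sigma N$ vertices, in which each vertex reaches at most $\sigma$ outputs. Let $F(A)$ be the set of outputs equal to 1 when exactly the inputs in $A$ equal 1. The amplifier is

- *$a$-complete* if $|F(A)|=N$ for some $A$ with $|A|\le aN$;
- *$b$-sound* if $|F(A)|\le b|A|$ for every $A$.

### A.2 Known results

The first fact follows by adding loops to explicit constant-degree expanders [15, Lemma 2.1] and taking powers.

**Fact A.1** (Expanders). *For every $M$ and $\delta\in(0,1/2]$, one can construct in time $\operatorname{poly}(M,1/\delta)$ a regular multigraph on $M$ vertices, of degree at most $\delta^{-C_0}$, whose random walk matrix has all nontrivial eigenvalues in $[-\sqrt\delta,\sqrt\delta]$.*

We call this a $\delta$-expander. For a vertex set $H$ of density $\gamma<1$, let $H^\circ$ be the set of vertices all of whose neighbours lie in $H$. Applying the walk matrix to $\mathbf 1_H-\gamma\mathbf 1$ gives $|H^\circ|(1-\gamma)^2\le\delta M\gamma(1-\gamma)$, so

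$$|H^\circ|\le\frac{\delta|H|}{1-\gamma}.\tag{2}$$

**Fact A.2** (Guruswami, Umans and Vadhan [20, Theorem 3.3]). *Let $E$ be an irreducible polynomial of degree $\nu$ over $\mathbb F_q$, and let $h,d$ be positive integers. For a polynomial $f$ of degree less than $\nu$ and $y\in\mathbb F_q$, put*

$$g_y(f)=\big((f^{h^i}\bmod E)(y)\big)_{i=0}^{d-1},\qquad\mathcal N(f)=\{(y,g_y(f)):y\in\mathbb F_q\}\subset\mathbb F_q^{d+1}.$$

*Every set $\mathcal L$ of at most $h^d$ such polynomials satisfies*

$$\Big|\bigcup_{f\in\mathcal L}\mathcal N(f)\Big|\ge\big(q-(\nu-1)(h-1)d\big)|\mathcal L|.$$

In characteristic two, $E$ can be found in deterministic polynomial time [25].

A *label cover* instance is a bipartite graph with a nonempty set of allowed label pairs on each edge. Its value is the largest fraction of edges satisfied by one labelling of the vertices.

**Fact A.3** (Label cover [3, 17, 24]). *For every fixed $\eta\in(0,1/2]$, it is NP-hard to distinguish value 1 from value at most $\eta$, on regular graphs whose degree and number of labels are at most $\eta^{-C_0}$.*

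Parallel repetition of the game in [17] gives a biregular graph. To make it regular, replace each vertex by as many copies as its degree and join all copies of adjacent vertices. This preserves the value.

## B Outline of proofs

### B.1 Reduction to keys

**Proposition B.1.** *Given a network $\mathcal G$ with $v$ vertices and an integer $m\ge1$, put $L=4^m$. In time $\operatorname{poly}(v,m)$ one can construct a matrix $\Sigma$ that satisfies Condition 3.1 and has the following properties.*

*(a) $v\le p\le3(m+1)v$, and the eigenvalues of $\Sigma$ lie in $[1/24,\,27(m+1)L]$.*

*(b) Some DAG with at most three parents per node and edge weights in $\{-1,1,2\}$ has risk at most $L\operatorname{key}(\mathcal G)+8p$.*

*(c) Every DAG has risk at least $L\operatorname{key}(\mathcal G)/2$.*

### B.2 Amplifiers and their products

**Proposition B.2.** *For every $\eta>0$ there are a constant $c$ and a polynomial-time map from 3-CNF formulas to $(N,N^c)$-amplifiers and integers $1\le b\le N^\eta$. Here $N$ is at least the number of variables and of clauses. Satisfiable formulas give $(b/N)$-complete amplifiers, and unsatisfiable formulas give $b$-sound amplifiers.*

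**Proposition B.3.** *For every fixed integer $t\ge2$, it is NP-hard to distinguish $\frac12$-complete from $(1+1/t)$-sound $(N,t^{C_2})$-amplifiers.*

**Proposition B.4.** *Given an $(N,\sigma)$-amplifier, an integer $t\ge1$ and a rational $b\ge1$, put $M=N^t$. In time $\operatorname{poly}(M,\sigma,b^t)$ one can construct a network $\mathcal G$ with $v\ge M$ vertices such that*

*(a) if the amplifier is $a$-complete, then $\operatorname{key}(\mathcal G)\le a^tM$;*

*(b) if it is $b$-sound, then $\operatorname{key}(\mathcal G)\ge v/(2t\sigma b^t)^{C_1}$.*

### B.3 Proof of Theorem 5.1

Here and below we may assume that instances are sufficiently large.

For (a), apply Proposition B.2, and then Proposition B.4 with a fixed $t\ge c/\eta$. Each of $2t$, $\sigma=N^c$ and $b^t$ is at most $M^\eta\le v^\eta$. A satisfiable formula gives $\operatorname{key}(\mathcal G)\le b^t\le v^\eta$. An unsatisfiable formula gives $\operatorname{key}(\mathcal G)\ge v^{1-3C_1\eta}$. Take $\eta$ small.

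For (b), combine Propositions B.3 and B.4 with the same $t$, and use $(1+1/t)^t\le e$. ∎

### B.4 Proof of Theorem 3.1(b)

Let $m$ be the largest integer with $648(m+1)4^m\le\kappa$. Then $m\le\log\kappa$ and $L>\kappa/(2592(m+2))$. Apply Proposition B.1 to the networks of Theorem 5.1(b) with $t=2m$. By Proposition B.1(a), $24\Sigma\in\mathcal C(14,\kappa)$.

If $\operatorname{key}(\mathcal G)\le2^{-t}v=v/L$, Proposition B.1(b) gives risk at most $9p$. If $\operatorname{key}(\mathcal G)\ge t^{-C}v$, every DAG has risk at least

$$\frac{Lp}{6(m+1)(2m)^C}>\frac{18\kappa p}{(\log\kappa)^{C+3}},$$

provided $\kappa$ is large. Renaming the constant completes the proof. ∎

### B.5 Proof of Theorem 4.1(b)

Put $\eta=\varepsilon/3$ and take the networks of Theorem 5.1(a) with parameter $\eta$. Let $L=4^m$ be the largest power of four not exceeding $v^{\alpha-\eta}$. Proposition B.1 gives $p=O(v\log v)$ and $\kappa(\Sigma)\le648(m+1)L\le p^\alpha$.

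A key of size at most $v^\eta$ gives risk at most $v^\alpha+8p\le9p$. If $\operatorname{key}(\mathcal G)\ge v^{1-\eta}$, every DAG has risk at least $v^{1+\alpha-2\eta}/8>18p^{1+\alpha-\varepsilon}$. ∎

## C Proofs of technical results

### C.1 Proof of Proposition B.1

For every vertex $u$ and every rule $r=(U\to c)$, define

$$
\begin{aligned}
Z_{u,0}&\sim\mathcal N(0,L),\\
Z_{u,i}&=Z_{u,i-1}+\xi_{u,i}&&(1\le i\le m),\\
Y_{r,i}&=\sum_{u\in U}Z_{u,i}+2^{i-m}Z_{c,i}+\zeta_{r,i}&&(0\le i\le m).
\end{aligned}
$$

The $\xi$'s and $\zeta$'s are standard normal, and they and the $Z_{u,0}$ are mutually independent. Let $\Sigma$ be the covariance of $X=(Z,Y)$. This is a structural equation model with at most three parents per node. Write $B_*$ for its coefficient matrix and $\Omega_*$ for its error covariance.

In the moral graph, $Z_{u,i}$ has at most two neighbours in its own chain, four children among the $Y$'s, and eight co-parents. Each $Y_{r,i}$ has at most three neighbours. Hence $s(\Sigma)\le14$. All marginal variances lie between $L$ and $3(L+m)+1\le4L$.

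**Part (a).** There are at most $2v$ rules, which gives the bounds on $p$. The absolute row sums of $I-B_*$ are at most 6 and its absolute column sums are at most 4. Since $\Omega_*\succeq I$, we obtain $\|\Sigma^{-1}\|\le\|I-B_*\|^2\le24$.

The covariance of $Z$ is block diagonal, and each block has trace at most $(m+1)(L+m)\le2(m+1)L$. Also $Y=JZ+\zeta$ for a matrix $J$ with $\|J\|^2\le3\cdot4$. Thus

$$\|\Sigma\|\le13\cdot2(m+1)L+1\le27(m+1)L.$$

**Part (b).** Take a smallest key. List its elements first and the remaining vertices in order of activation. For each non-seed $c$, fix a rule $r(c)$ whose premises precede $c$. Use the following predictors, where $U$ is the premise set of the rule in question.

| Variable | Predictor | Residual variance |
|---|---|---|
| $Z_{u,0}$, $u$ a seed | $0$ | $L$ |
| $Z_{u,i}$, $u$ a seed, $i\ge1$ | $Z_{u,i-1}$ | $1$ |
| $Y_{r,0}$ | $\sum_{u\in U}Z_{u,0}$ | $2$ |
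| $Y_{r,i}$, $i\ge1$ | $2Y_{r,i-1}-\sum_{u\in U}Z_{u,i-1}$ | at most $8$ |
| $Z_{c,m}$, $c$ not a seed | $Y_{r(c),m}-\sum_{u\in U}Z_{u,m}$ | $1$ |
| $Z_{c,i}$, $c$ not a seed, $i<m$ | $Z_{c,i+1}$ | $1$ |

The residual in the fourth row is

$$\sum_{u\in U}\xi_{u,i}+2^{i-m}\xi_{c,i}+\zeta_{r,i}-2\zeta_{r,i-1},$$

and the other rows are immediate.

To see that the graph is acyclic, place the chains $Z_{u,\cdot}$ in the order of the list, with increasing index for seeds and decreasing index otherwise. Insert $Y_{r,0},\dots,Y_{r,m}$ after the chain of the last premise of $r$ and before the next chain. Every predictor then uses only earlier variables. Summing the last column proves (b).

**Part (c).** Scan the variables in a topological order of the given DAG, maintaining a set $W$ of vertices that is initially empty. Call $Z_{u,i}$ *covered* if $u\in\operatorname{cl}(W)$. Call $Y_{r,i}$ *covered* if all premises of $r$ lie in $\operatorname{cl}(W)$, in which case its head does too. When expanded in the independent errors, a covered variable involves no $Z_{u,0}$ with $u\notin\operatorname{cl}(W)$.

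We keep all scanned variables covered. Suppose that the next variable is not covered. Its expansion then contains some $Z_{u,0}$ with $u\notin\operatorname{cl}(W)$ and coefficient 1. No earlier variable involves this term, so the residual has variance at least $L$ whatever the edge weights are. We cover the variable by adding at most two vertices to $W$, namely its own vertex or the premises of its rule.

At the end of the scan, $W$ is a key. Hence at least $\operatorname{key}(\mathcal G)/2$ residuals have variance at least $L$. ∎

### C.2 Proof of Proposition B.2

By padding, assume that the formula has $\nu$ variables and at most $\nu$ clauses.

**Parameters** Fix $d\ge4$ with $2/(d+1)\le\eta$. Let $h$ be the least power of two with $h\ge(2\nu d)^d$, and let $q$ be the least power of two with $q\ge\nu dh$. Put

$$N=q^{d+1},\qquad K=h^d,\qquad b=q^2.$$

These numbers are polynomial in $\nu$, and

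$$b\le N^\eta,\qquad N/K\le q(2\nu d)^d\le b,\qquad\nu q\le b<K.\tag{3}$$

Identify $w\in\mathbb F_2^\nu$ with the polynomial over $\mathbb F_q$ whose coefficients are $w_1,\dots,w_\nu$. Index the inputs of the circuit by $\mathbb F_q^{d+1}$. The expansion factor in Fact A.2 is at least 1, so for every set $A$ of inputs,

$$|A|<K\quad\Longrightarrow\quad\big|\{w:\mathcal N(w)\subset A\}\big|<K.\tag{4}$$

**Probes and tables** Let $\mathbb F$ be the smallest field of characteristic two with more than $2\nu K^2$ elements. A *probe* is one of the following maps on $\mathbb F_2^\nu$:

- an expander map $g_y$, for $y\in\mathbb F_q$;
- the projection onto the variables of a clause;
- a *fingerprint* $f_\theta(w)=\sum_iw_i\theta^{i-1}$, for $\theta\in\mathbb F$.

Every probe is $\mathbb F_2$-linear. For $g_y$ this holds because $h$ is a power of two. There are polynomially many probes, and each has a codomain of polynomial size.

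The *table* of $\mathcal L\subset\mathbb F_2^\nu$ has one bit for each pair of probes $\phi,\psi$ and each pair of values $u,u'$:

$$P_{\mathcal L}(\phi,u;\psi,u')=1\iff\text{some }w\in\mathcal L\text{ has }\phi(w)=u\text{ and }\psi(w)=u'.$$

We need two monotone operations on tables. The first is branching on a coordinate. By linearity, the table of $\mathcal L\cup(\mathcal L+e_i)$ is

$$P_{\mathcal L}(\phi,u;\psi,u')\ \vee\ P_{\mathcal L}\big(\phi,u+\phi(e_i);\psi,u'+\psi(e_i)\big).\tag{5}$$

The second is filtering.

**Lemma C.1.** *Let $\mathcal T$ be a set of probes, and let $x_{\chi,y}$ be a bit for each $\chi\in\mathcal T$ and each value $y$ of $\chi$. Put*

$$\mathcal L^x=\{w\in\mathcal L:x_{\chi,\chi(w)}=1\text{ for all }\chi\in\mathcal T\}.$$

*If $|\mathcal L|\le2K$, then*

$$P_{\mathcal L^x}(\phi,u;\psi,u')=\bigwedge_{\theta\in\mathbb F}\ \bigvee_{z\in\mathbb F}\Big[P_{\mathcal L}(f_\theta,z;\phi,u)\wedge P_{\mathcal L}(f_\theta,z;\psi,u')\wedge G(\theta,z)\Big],\tag{6}$$

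*where*

$$G(\theta,z)=\bigwedge_{\chi\in\mathcal T}\ \bigvee_y\big[P_{\mathcal L}(f_\theta,z;\chi,y)\wedge x_{\chi,y}\big].$$

*Proof.* Suppose that $w\in\mathcal L^x$ witnesses the left side. For each $\theta$, the choice $z=f_\theta(w)$ makes the bracket true.

Conversely, suppose that the right side is true. Two distinct vectors have the same fingerprint for at most $\nu-1$ values of $\theta$, and $\mathcal L$ contains fewer than $2K^2$ pairs. Hence some $f_\theta$ is injective on $\mathcal L$. For this $\theta$, take a $z$ that makes the bracket true. Exactly one $w\in\mathcal L$ has $f_\theta(w)=z$, and for every probe $\chi$,

$$P_{\mathcal L}(f_\theta,z;\chi,y)=1\iff y=\chi(w).$$

The three terms of the bracket now say that $\phi(w)=u$, that $\psi(w)=u'$, and that $w\in\mathcal L^x$. ∎

**The circuit** Start from the constant table of $\mathcal L_0=\{0\}$. For $i=1,\dots,\nu$, apply (5), and then apply (6) with $\mathcal T=\{g_y:y\in\mathbb F_q\}$ and the circuit's inputs as the bits $x$. On an input set $A$ with $|A|<K$, induction shows that step $i$ produces the table of

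$$\mathcal L_i=\{w\in\mathcal L_{i-1}\cup(\mathcal L_{i-1}+e_i):\mathcal N(w)\subset A\}.$$

Indeed, (4) keeps every list below size $K$, so Lemma C.1 applies at every step.

Apply (6) once more, using the clause projections and constant bits that mark the satisfying values of each clause. Take the OR of the resulting table and copy it to $N$ outputs. The circuit has polynomial size. When $|A|<K$, its outputs equal 1 exactly if some satisfying assignment $w$ has

$$\mathcal N(w_1,\dots,w_i,0,\dots,0)\subset A\qquad\text{for }i=1,\dots,\nu.\tag{7}$$

Replace the constant 0 by the AND of all inputs, and the constant 1 by their OR. This changes nothing unless $A$ is empty or full, and the empty set gives output 0. After normalization we have an $(N,N^c)$-amplifier, where $c$ depends only on $d$.

If $w$ satisfies the formula, the union of the sets in (7) has size at most $\nu q\le b<K$ and turns on every output. If the formula is unsatisfiable, then $F(A)=\emptyset$ whenever $|A|<K$. For larger $A$, (3) gives $|F(A)|\le N\le b|A|$. ∎

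### C.3 Proof of Proposition B.3

Put $\tau=1/(t+1)$ and $D=\lceil(16/\tau)^{C_0}\rceil$, and choose a prime $q\in[2D,4D]$. Take a label cover instance from Fact A.3 with $\eta=\tau^2/(16q^2)$ and vertex set $V$. On $V$, construct a $(\tau/16)$-expander $\mathcal E_1$ and a $(1/(2q))$-expander $\mathcal E_2$.

Assign to each label $\ell$ a different hyperplane $H_\ell$ through the origin of $\mathbb F_q^r$, with $r$ as small as possible. Then $q^r\le q^2\eta^{-C_0}$. For a uniform point of $\mathbb F_q^r$, the events of lying in these hyperplanes are pairwise independent and have probability $1/q$. By Chebyshev's inequality,

$$\text{any }k\text{ of the hyperplanes leave at most a fraction }q/k\text{ of }\mathbb F_q^r\text{ uncovered.}\tag{8}$$

Index both the inputs and the outputs by $V\times\mathbb F_q^r$. We call $\{u\}\times\mathbb F_q^r$ the *block* of $u$. The gates are as follows.

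- $\mathrm{label}(u,\ell)$ is the AND of the inputs $(u',x)$ with $u'$ adjacent to $u$ in $\mathcal E_1$ and $x\in H_\ell$.
- $\mathrm{edge}(u,u')$, for a label cover edge, is the OR of $\mathrm{label}(u,\ell)\wedge\mathrm{label}(u',\ell')$ over its allowed pairs.
- $\mathrm{ok}(u)$ is the AND of the edge gates at $u$.
- Output $(u,x)$ is the AND of $\mathrm{ok}(u')$ over the neighbours $u'$ of $u$ in $\mathcal E_2$.

The depth is constant. All fan-ins, all fan-outs and the number of gates per element of $V$ are polynomial in $t$. Normalizing therefore gives an $(N,t^{C_2})$-amplifier.

**Completeness** Given a labelling $\ell(\cdot)$ that satisfies every edge, turn on $H_{\ell(u)}$ in the block of each $\mathcal E_1$-neighbour of each $u$. Every block receives at most $D$ hyperplanes, so the input has density at most $D/q\le1/2$. All outputs turn on.

**Soundness** Suppose that the value is at most $\eta$, and let $A$ have density $\mu$. If $\mu\ge1-\tau$, then $|F(A)|\le N\le(1+1/t)|A|$. So assume $\mu<1-\tau$.

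Let $H$ be the set of $u\in V$ such that $A$ misses less than a fraction $\tau/2$ of the block of $u$. Then $H$ has density at most $1-\tau/2$. By (2), its interior $H^\circ$ in $\mathcal E_1$ has density at most $1/8$. Thus at most a quarter of the label cover edges meet $H^\circ$.

By (8), each $u\notin H^\circ$ has at most $2q/\tau$ true label gates. Label each such vertex by a uniformly random choice among them, if there are any. An edge that avoids $H^\circ$ and has a true gate is satisfied with probability at least $(\tau/(2q))^2$. Such edges therefore form a fraction at most $\eta(2q/\tau)^2=1/4$.

Consequently at most half of the edge gates are true. By regularity, the set $O=\{u:\mathrm{ok}(u)=1\}$ has density $\gamma\le1/2$.

Every $u\in O$ has a true label gate, so $A$ contains a hyperplane in the block of each $\mathcal E_1$-neighbour of $u$. Since $\mathcal E_1$ is regular, $O$ has at least $|O|$ neighbours, and so $\mu\ge\gamma/q$. Finally, (2) applied to $O$ in $\mathcal E_2$ shows that $F(A)$ has density at most $\gamma/q\le\mu$. ∎

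### C.4 Proof of Proposition B.4

The network has levels $0,1,\dots,t$. Each level has $M$ inputs and $M$ outputs, both indexed by $[N]^t$.

For $i\ge1$, level $i$ consists of $N^{t-1}$ disjoint copies of the amplifier, one on each line of $[N]^t$ in the $i$th coordinate direction.

For level 0, take a $(1/(4b^t))$-expander on $[N]^t$, of degree $D\le(4b^t)^{C_0}$. Each output is the AND of the inputs adjacent to it. After normalization, this level has $O(DM)$ vertices, and each of them reaches at most $D$ of its outputs.

Join each output of level $i$ to the input of level $i+1$ with the same index, counting levels modulo $t+1$. The result is a network, and

$$M\le v=O\big((t\sigma+D)M\big).\tag{9}$$

**Part (a).** Suppose that $F(A)=[N]$ and $|A|\le aN$. Seed the inputs $A^t$ of level 1. By induction, level $i$ activates the outputs $[N]^i\times A^{t-i}$. Thus all outputs of level $t$ become active, and then all inputs of level 0. In a circuit without constants, every gate is true when every input is. Hence each level in turn becomes fully active.

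**Part (b).** Let $W$ be a key, with $w_i$ seeds in level $i$. List all vertices so that each is a seed or the head of a rule whose premises appear earlier. Stop as soon as exactly $\lfloor M/2\rfloor$ outputs of level $t$ have been listed. Let $x_i$ be the number of listed outputs of level $i$.

Consider one amplifier in level $i\ge1$, and let $A$ be the set of its inputs whose in-neighbour has been listed. A listed output either lies in $F(A)$ or is reachable within this amplifier from a seed. Summing over the amplifiers in the level gives

$$x_i\le bx_{i-1}+\sigma w_i\qquad(1\le i\le t).$$

The same argument applies to level 0. Since $x_t\le M/2$, inequality (2) gives

$$x_0\le\frac{x_t}{2b^t}+Dw_0.$$

Combining these bounds yields $x_t\le x_t/2+b^t\max\{\sigma,D\}|W|$. As $x_t\ge M/3$,

$$|W|\ge\frac{M}{6b^t\max\{\sigma,D\}}.$$

Together with (9) and the bound on $D$, this proves (b). ∎

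## D Auxiliary results

### D.1 Proofs of Theorems 3.1(a) and 4.1(a)

Write $\mu=\operatorname{mt}(\Sigma)$. At the step of the top-down algorithm where $k$ variables remain, let $T_k$ be the set of these variables and $\Sigma_k$ their covariance given the others. The algorithm pays the smallest diagonal entry $\tau_k$ of $\Sigma_k$, and its total risk is $\sum_k\tau_k$.

In any ordering, the first member of $T_k$ has conditional variance at least $\tau_k$, because its predecessors lie outside $T_k$. Thus $\tau_k\le\max_j\omega_j^2(\pi)$ for every $\pi$. This is the classical argument for bottleneck sequencing [21]. It gives $\tau_k\le\mu$ and proves Theorem 4.1(a).

For Theorem 3.1(a), scale the eigenvalues of $\Sigma$ into $[1,\kappa]$. The eigenvalues of each $\Sigma_k$ then lie in the same interval, and $\mu\ge p$. Put

$$\Lambda_k=\log\det\Sigma_k=\sum_{i\le k}\log\tau_i,\qquad u_k=\log(\mu/k)\ge0.$$

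In an optimal ordering, condition each member of $T_k$ additionally on all variables outside $T_k$. The resulting variances have sum at most $\mu$ and product $\det\Sigma_k$. The inequality of arithmetic and geometric means gives $\Lambda_k\le ku_k$.

By concavity, $\log x\ge(x-1)(\log\kappa)/\kappa$ on $[1,\kappa]$. Apply this to the eigenvalues of $\Sigma_k$ and use $\operatorname{tr}\Sigma_k\ge k\tau_k$ to obtain

$$\tau_k-1\le\frac{\kappa}{\log\kappa}\cdot\frac{\Lambda_k}{k}\le\frac{\kappa u_k}{\log\kappa}.$$

Either $\tau_k\le\sqrt\kappa$ or $2\log\tau_k/\log\kappa>1$. In both cases,

$$\tau_k\le\sqrt\kappa+\frac{2\kappa}{\log^2\kappa}\,u_k\log\tau_k.\tag{10}$$

Summation by parts, with $u_k-u_{k+1}\le1/k$ and $p!\ge(p/e)^p$, gives

$$\sum_ku_k\log\tau_k=u_p\Lambda_p+\sum_{k<p}(u_k-u_{k+1})\Lambda_k\le pu_p^2+\sum_{k\le p}u_k\le p(u_p^2+u_p+1).$$

Since $\mu=pe^{u_p}$ and $(u^2+u+1)e^{-u}\le3/e$ for $u\ge0$, this is at most $3\mu/e$. Summing (10) bounds the approximation factor by

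$$\sqrt\kappa+\frac6e\cdot\frac{\kappa}{\log^2\kappa}\le\Big(\frac{16}{e^2}+\frac6e\Big)\frac{\kappa}{\log^2\kappa}<\frac{5\kappa}{\log^2\kappa}.\qquad∎$$

### D.2 Proof of Corollary 3.1

**Part (a).** Fix $\delta\in(0,1/2)$. We first approximate a minimum-trace DAG by a sparse one, using the standard decay of inverses of sparse matrices [13].

Let $S$ be the predecessors of $j$ in an optimal ordering and put $T=S^c$. The regression coefficients of $X_j$ on $X_S$ are

$$-\Gamma_{ST}\Gamma_{TT}^{-1}e_j=-\Gamma_{ST}\sum_{i\ge0}(I-\Gamma_{TT})^ie_j.$$

Keeping the terms $i<r$ leaves at most $k=(s+1)^r$ nonzero coefficients. The Euclidean error is at most $\kappa(1-1/\kappa)^r$, so the risk at this node grows by at most $\kappa^3(1-1/\kappa)^{2r}$. Choose $r$ to make this at most $\delta$. Since $\operatorname{mt}(\Sigma)\ge p$, we obtain a DAG $B^\circ$ with in-degree at most $k$ and $R(B^\circ)\le(1+\delta)\operatorname{mt}(\Sigma)$.

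Set $\lambda^2=\delta/k$ and $k'=\lceil\kappa/\lambda^2\rceil\ge k$. The singular values of an $n\times l$ standard Gaussian matrix lie within $\sqrt l+z$ of $\sqrt n$ with probability at least $1-2e^{-z^2/2}$ [12]. Take a union bound over supports. For $n\ge c\log p$ with $c$ large, with probability at least $1-1/p$,

$$\big|\,\|\mathbf Xx\|_2^2/n-x^T\Sigma x\,\big|\le\delta\,x^T\Sigma x\qquad\text{whenever }\|x\|_0\le k'+1.$$

Work on this event. Setting a column of $\widehat B$ to zero preserves acyclicity, so optimality gives $\lambda^2\|\widehat\beta_j\|_0\le\|\mathbf Xe_j\|_2^2/(2n)\le\kappa$. Thus $\widehat B$ has in-degree at most $k'$, and

$$(1-\delta)R(\widehat B)\le2Q(\widehat B)\le2Q(B^\circ)\le\big[(1+\delta)^2+2\delta\big]\operatorname{mt}(\Sigma).$$

Take $\delta$ small in terms of $\varepsilon$.

**Part (b).** Put $g=\kappa/(\log\kappa)^C$. The instances of Appendix B.4 satisfy $24\Sigma\in\mathcal C(14,\kappa)$, and scaling does not affect approximation factors. The estimator reads polynomially many bits of its samples. Their distribution can be simulated in polynomial time to within total variation distance $1/10$.

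Run the estimator on simulated data, check that its output is acyclic, and evaluate its risk under $\Sigma$. In the Yes case, the risk is at most $9gp$ with probability greater than $1/2$. In the No case it always exceeds $18gp$. This is a one-sided randomized algorithm for an NP-hard problem. ∎

### D.3 Proof of Corollary 4.1

With $B_*$ and $\Omega_*$ as in Appendix C.1, let $\mathbf X$ be the rational matrix $p\,\Omega_*^{1/2}(I-B_*)^{-1}$, padded with zero rows so that $n=p^2$. Then $\mathbf X^T\mathbf X/n=\Sigma$, and $Q(B)=R(B)/2+\rho_\lambda(B)$.

In the Yes case, each column of the DAG in Appendix C.1 has at most three nonzeros and $\ell_1$ norm at most 4. The MCP is bounded by the $\ell_1$ penalty, so all three regularizers are at most $4p$, and $\min Q\le9p$. In the No case of $\mathrm{Gap}(g)$, we have $\min Q>9gp$. The claims follow from Theorems 3.1(b) and 4.1(b). ∎
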